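\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tan}{\mathrm{T}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
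\DeclareMathOperator{\bdiag}{bdiag}

\title{Optimization on tensor varieties beyond trees:\\ universal singularities and intractable stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Line-search methods on Tucker tensor varieties rely on an explicit tangent cone, namely the intersection of the tangent cones of the unfoldings. We determine which tensor formats have a tractable first-order geometry. Among varieties defined by rank bounds on unfoldings, tensor network varieties and CP varieties, they are exactly the tree formats, unless $\mathrm{P}=\mathrm{NP}$. Once two unfoldings cross, the geometry is universal: every singularity of a real algebraic set defined over the rationals occurs, up to a smooth factor, on tensors of size $3\times N\times N\times3$, at a point where neither of the two unfoldings is rank-deficient. For crossing unfoldings, for every network with a cycle (including tensor rings and PEPS), and for the CP format, it is $\exists\R$-hard to tell a tangent direction from a normal one. In these formats it is therefore NP-hard to test stationarity or to find a descent direction, even for a least-squares objective. For all tree formats, we describe the normal cone and compute gradient-related, retraction-free directions in polynomial time.
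\end{abstract}

\section{Introduction}
A low-rank tensor format replaces a large array by a small number of parameters. The canonical polyadic (CP), Tucker, tensor train and tensor ring formats are standard examples; see~\cite{Hac19,ZZX16}. Each of them leads to a problem
\begin{equation}\label{eq:P}
\min_{\cX}\ f(\cX)\qquad\text{s.\,t.}\quad \cX\in\cM\subseteq\R^{n_1\times\cdots\times n_d},
\end{equation}
where $f$ is smooth and $\cM$ is the closure of the set of tensors of bounded rank. We call $\cM$ a \emph{tensor variety}. It has singular points, so first-order optimality is expressed through its tangent cone. A descent method needs at least two operations on this cone: recognizing a stationary point, and producing a descent direction at any other point. This paper classifies the formats in which these operations are tractable.

\paragraph{Related work and motivation}
Tangent cones are known for bounded-rank matrices~\cite{SU15} and tensor trains~\cite{Kut18}. Gao, Peng and Yuan~\cite{GPY23} determined the tangent cone of Tucker tensor varieties. They showed that it is the intersection of the tangent cones of the $d$ underlying matrix varieties, and they used it to design line-search methods, one of which needs no retraction. They later showed that the normal cone is an explicit linear space, and constructed methods whose accumulation points are stationary~\cite{GPY25}, answering a question of Levin, Kileel and Boumal~\cite{LKB23}. Yang, Gao and Yuan~\cite{YGY25} obtained the tangent sets of hierarchical Tucker varieties. They also proved that verifying \emph{second-order} optimality on matrix varieties is NP-hard.

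All of these formats are trees. The intersection rule in~\cite[Corollary~1]{GPY23}, however, makes sense for any family of unfoldings. Families that do not come from a tree, such as the cyclic unfoldings of a tensor ring, are used in tensor completion~\cite{YLZZ19}. Their rank bounds define closed sets in which membership is easy to check, so one might expect a similar geometry. One would also like to have the tangent cones of the two remaining standard formats, CP and tensor ring.

Several negative results are known for these two formats. Tensor rank is NP-hard~\cite{Has90,HL13} and even $\exists\R$-complete~\cite{Shi16,SS18}, and networks with cycles can define sets that are not closed~\cite{LQY12}. These results do not settle our question. An optimization method already holds a decomposition of its iterate, and it needs only a local descent direction. Moreover, the tangent cone depends on the closure of the bounded-rank set, which reductions for exact rank do not control. The Tucker format shows that the distinction matters: best approximation is NP-hard already for rank $(1,1,1)$~\cite{HL13}, yet stationarity is decided by linear algebra.

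\paragraph{Contributions}
Our first result is that two crossing unfoldings produce every possible local geometry. Let $\cM_N$ be the set of $3\times N\times N\times3$ tensors all of whose unfoldings have rank at most $N$. Given a real algebraic set $Z$ defined over $\mathbb{Q}$ and a point $z^*\in Z$, we construct $\cX^*\in\cM_N$ and an analytic isomorphism of germs
\[
(\cM_N,\cX^*)\cong(Z\times\R^\kappa,(z^*,0)),
\]
where $N$ is polynomial in the size of the equations (Theorem~\ref{thm:univ}). In particular, the intersection rule fails, the fixed-rank sets need not be manifolds, and no truncation is quasi-optimal relative to the individual unfoldings.

Our second result is a dichotomy (Theorem~\ref{thm:dichotomy}). In every tree format, stationarity and gradient-related directions are computable in polynomial time. For every family of unfoldings with a crossing pair, every network with a cycle, and the CP format of order $d\geq3$, it is $\exists\R$-hard to distinguish the two extreme cases
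\[
-\nabla f(\cX)\in\Tan_\cX\cM\qquad\text{and}\qquad\nabla f(\cX)\perp\Tan_\cX\cM .
\]
For networks and CP, this holds even when an exact decomposition of $\cX$ is supplied.

Universality of singularities goes back to Mn\"ev~\cite{Mne88}, and Vakil~\cite{Vak06} named it Murphy's law. Jelisiejew~\cite{Jel20} proved it up to retraction for Hilbert schemes of points, whose singularities are linked to CP varieties~\cite{JJ26}. Our proof uses three classical tools: Strassen's passage from tensor slices to commutators~\cite{Str83}, the lifting of idempotents in families of algebras (see~\cite{Gab75}), and von Staudt's ruler constructions. For tensor rings, we identify certain ring varieties with relatives of the minrank varieties of Bl\"aser et~al.~\cite{BIL21}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:tree} and~\ref{sec:cross} treat cross-free and crossing families of unfoldings. Tensor ring and CP varieties are studied in sections~\ref{sec:ring} and~\ref{sec:cp}. The dichotomy is assembled in section~\ref{sec:dich}, and section~\ref{sec:concl} concludes.

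\section{Tensor varieties and first-order optimality}\label{sec:prelim}
This section recalls the relevant cones, defines the formats, and specifies the computational model. Norms are Frobenius norms, $\circ$ is the outer product, and $[d]=\{1,\dots,d\}$.

\subsection{Cones and stationarity}
The \emph{tangent cone} $\Tan_\cX C$ of a set $C$ at $\cX\in C$ consists of all limits of $(\cX^{(\nu)}-\cX)/t_\nu$ with $\cX^{(\nu)}\in C$ and $t_\nu\downarrow0$. It does not change when $C$ is replaced by its closure. The \emph{normal cone} $\Nor_\cX C$ is its polar. A point $\cX$ is \emph{stationary} for~\eqref{eq:P} if $\cG=-\nabla f(\cX)$ belongs to $\Nor_\cX\cM$. Equivalently, the number
\[
\chi(\cG):=\max\{\langle\cG,\cV\rangle:\cV\in\Tan_\cX\cM,\ \|\cV\|\leq1\},
\]
which is the norm of the projection of $\cG$ onto the tangent cone, vanishes. As in~\cite{SU15,GPY23}, a nonzero tangent vector $\cV$ satisfies the \emph{angle condition} with constant $\omega>0$ if $\langle\cG,\cV\rangle\geq\omega\,\chi(\cG)\|\cV\|$.

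\begin{definition}
Let $Z\subseteq\R^a$, $C\subseteq\R^b$ and $w^*\in Z$. An analytic map $\Theta$, defined near $w^*$ in $\R^a$, \emph{parametrizes $C$ by $Z$ at $w^*$} if it has an analytic left inverse defined near $\Theta(w^*)$ in $\R^b$, and it maps a neighborhood of $w^*$ in $Z$ onto a neighborhood of $\Theta(w^*)$ in $C$.
\end{definition}

Such maps can be composed, and their differentials are injective. Applying $\Theta$ and its left inverse to the sequences that define tangent vectors gives
\begin{equation}\label{eq:transport}
\Tan_{\Theta(w^*)}C=\D\Theta(w^*)\,\Tan_{w^*}Z .
\end{equation}

\subsection{Three kinds of tensor varieties}
\paragraph{Unfolding varieties}
For $\emptyset\neq S\subsetneq[d]$, let $X_{(S)}$ be the unfolding of $\cX$ whose rows are indexed by the modes in $S$. A family $\cF$ of such sets and positive integers $r_S$ define
\[
\cM=\bigcap_{S\in\cF}\cM_S,\qquad \cM_S:=\{\cX:\rank X_{(S)}\leq r_S\}.
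\]
Two sets $S,S'$ \emph{cross} if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $[d]\setminus(S\cup S')$ are all nonempty. The family is \emph{cross-free} if no two members cross. The Tucker, tensor train and hierarchical Tucker formats are cross-free.

Given $\cX$, let $P_S$ be the orthogonal projector onto the column space of $X_{(S)}$, acting on the modes in $S$, and put $P_\emptyset=I$. Projectors on disjoint sets of modes commute, and
\begin{equation}\label{eq:nested}
P_{S'}P_S=P_SP_{S'}=P_S\qquad\text{for }S'\subseteq S .
\end{equation}
By~\cite[Theorem~3.2]{SU15}, for $\cX\in\cM_S$,
\begin{equation}\label{eq:matrix}
\cV\in\Tan_\cX\cM_S\iff\rank\big((I-P_S)(I-P_{S^c})\cV\big)_{(S)}\leq r_S-\rank X_{(S)} .
\end{equation}
Every such $\cV$ satisfies $\dist(\cX+t\cV,\cM_S)=O(t^2)$. Indeed, in matrix notation with $P=XX^\dagger$ and $Q=X^\dagger X$, the matrix $(I+t(I-P)VX^\dagger)(X+tPV)+t(I-P)V(I-Q)$ has rank at most $r_S$ and equals $X+tV+O(t^2)$.

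\paragraph{Network varieties}
Let $\Gamma$ be a simple graph on $[d]$ with a bond dimension on each edge. Place a core at each vertex, with one index for its mode and one for each incident edge, and contract along the edges. The \emph{network variety} is the closure of the resulting set. Modes of size one represent internal vertices. Cycles give tensor rings, and grids give PEPS. If $\Gamma$ is a tree, the network variety is the unfolding variety of the cross-free family of its edge cuts~\cite{Hac19}. A forest becomes a tree after adding edges of bond dimension one.

\paragraph{CP varieties}
The \emph{CP variety} of rank $r$ is the closure of the set of sums of $r$ outer products.

\subsection{Computational model}
Tensors are given by their rational entries, and the mode sizes and ranks are part of the input. The class $\exists\R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. We reduce from the following problem.
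\begin{quote}
(QF) Given integer quadratic forms $\varphi_i(z)=z^\T F_iz$ on $\R^n$, one of which is $z_1^2-z_2^2-\dots-z_n^2$, decide whether they have a common zero $z\neq0$.
\end{quote}
Every such zero has $z_1\neq0$. Deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\R$-complete~\cite[Lemma~3.9]{Sch13}. Adding a slack variable and homogenizing shows that (QF) is $\exists\R$-complete.

\begin{definition}\label{def:encode}
A class of varieties \emph{encodes} (QF) if a polynomial-time algorithm maps each instance to a variety $\cM$ in the class, a point $\cX\in\cM$ and a tensor $\cV\neq0$ such that
\[
\cV\in\Tan_\cX\cM\ \text{ if the instance is feasible},\qquad \cV\perp\Tan_\cX\cM\ \text{ otherwise}.
\]
For network and CP varieties, the algorithm must also return an exact decomposition of $\cX$ with the prescribed ranks.
\end{definition}

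\section{Geometry of cross-free varieties}\label{sec:tree}
We begin with the tractable side of the dichotomy. Let $\cF$ be cross-free. Replacing sets by their complements, we may assume that no member contains $d$. Any two members are then nested or disjoint.

Fix $\cX\in\cM$, and let $\cL=\{S\in\cF:\rank X_{(S)}=r_S\}$ be the family of active constraints. For $S\in\cL_+:=\cL\cup\{[d]\}$, the \emph{children} of $S$ are the maximal members of $\cL$ strictly contained in $S$. They are pairwise disjoint. Define the orthogonal projectors
\[
\Pi_S:=\prod_{C\text{ child of }S}P_C,\qquad Q_S:=P_{S^c}\Pi_S .
\]
Part~(i) of the next theorem is known~\cite{Kut18,GPY23,YGY25}. Parts~(ii) and~(iii) extend the Tucker results of~\cite{GPY23,GPY25}.

\begin{theorem}\label{thm:tree}
Let $\cF$ be cross-free and $\cX\in\cM$.
\begin{enumerate}
\item[(i)] $\Tan_\cX\cM=\bigcap_{S\in\cF}\Tan_\cX\cM_S$.
\item[(ii)] $\Nor_\cX\cM=\{\cG:Q_S\cG=0\text{ for all }S\in\cL_+\}$.
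\item[(iii)] Each tensor $\cE=\pm Q_S(e_{i_1}\circ\cdots\circ e_{i_d})$ with $S\in\cL_+$ satisfies $\cX+\R\cE\subseteq\cM$. If $\cG\notin\Nor_\cX\cM$, then one that maximizes $\langle\cG,\cE\rangle$ satisfies the angle condition with $\omega^{-1}=(|\cF|+1)\sqrt{n_1\cdots n_d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we use the hierarchical SVD of Grasedyck~\cite{Gra10}. Given $\cA$, take for each $S\in\cF$ the projector onto the leading $r_S$ left singular vectors of $A_{(S)}$. It does not increase the rank along a superset of $S$ or along a set disjoint from $S$. Applying these projectors in order of decreasing $|S|$ therefore gives a point of $\cM$, and the triangle inequality yields
\begin{equation}\label{eq:quasi}
\dist(\cA,\cM)\leq\sum_{S\in\cF}\dist(\cA,\cM_S).
\end{equation}
If $\cV$ is tangent to every $\cM_S$, then $\dist(\cX+t\cV,\cM)=O(t^2)$. This proves one inclusion, and the other is immediate.

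Next, we show that $\cX+\R\cE\subseteq\cM$. Call the children of $S$, together with $S^c$, the \emph{blocks}. The tensor $\cE$ is an outer product over the blocks and the remaining modes, and $P_B\cE=\cE$ for every block $B$. Let $R\in\cF$.

If $R$ or $R^c$ is contained in a block, then by~\eqref{eq:nested} the tensor $\cX+t\cE$ is fixed by $P_R$ or $P_{R^c}$. Its rank along $R$ is thus at most that of $\cX$. Every $R\in\cL$ falls under this case, since it lies in a child of $S$, contains $S$, or is disjoint from $S$. In the remaining case $R$ is inactive. As $R$ crosses no block, each block lies in $R$ or in $R^c$. Hence $\rank E_{(R)}\leq1$, and the bound $r_R$ is again respected.

Now let $\cV\in\Tan_\cX\cM$. For $C\in\cL$, formula~\eqref{eq:matrix} gives $(I-P_C)\cV=P_{C^c}(I-P_C)\cV$. By~\eqref{eq:nested}, we have $(I-P_{C'})(I-P_C)\cV=0$ for disjoint $C,C'\in\cL$. Expanding the product $\Pi_S$ gives
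\[
\Pi_S\cV=\cV-\sum_{C\text{ child of }S}(I-P_C)\cV .
\]
Put $\cV_{[d]}=\Pi_{[d]}\cV$, and for $S\in\cL$ put
\[
\cV_S=\Pi_S(I-P_S)\cV=(I-P_S)\cV-\sum_{C\text{ child of }S}(I-P_C)\cV .
\]
Each member of $\cL$ is a child of exactly one member of $\cL_+$, so $\cV=\sum_{S\in\cL_+}\cV_S$. Moreover, $Q_S\cV_S=\cV_S$ and $\|\cV_S\|\leq\|\cV\|$. The entries of $Q_S\cG$ are among the numbers $\langle\cG,\cE\rangle$, and therefore
\[
\chi(\cG)\leq\sum_{S\in\cL_+}\|Q_S\cG\|\leq\omega^{-1}\max_\cE\,\langle\cG,\cE\rangle\leq\omega^{-1}\chi(\cG).
\]
The last step holds because each $\cE$ is tangent and $\|\cE\|\leq1$. This proves (ii) and (iii).
\end{proof}

\section{Geometry of crossing varieties}\label{sec:cross}
In this section, we prove that the varieties $\cM_N\subseteq\R^{3\times N\times N\times3}$ are universal. We first rewrite the rank bounds as commutation relations. We then show that, near suitable points, these relations describe an arbitrary configuration of points and lines.

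\subsection{A reformulation by commuting matrices}
Let $N\geq9$. Up to transposition, only the unfoldings along the crossing sets $\{1,2\}$ and $\{2,4\}$ can have rank greater than $N$. Write $X_{ab}=\cX(a,:,:,b)$ for $a,b\in\{0,1,2\}$. If $K:=X_{00}$ is invertible, put
\begin{equation}\label{eq:AB}
A_a:=X_{a0}K^{-1},\qquad B_b:=X_{0b}K^{-1},
\end{equation}
so that $A_0=B_0=I$.

\begin{lemma}\label{lem:comm}
Let $X_{00}$ be invertible. Both crossing unfoldings have rank at least $N$. The rank along $\{1,2\}$ equals $N$ if and only if $X_{ab}=A_aB_bK$ for all $a,b$. The rank along $\{2,4\}$ equals $N$ if and only if $X_{ab}=B_bA_aK$ for all $a,b$.
\end{lemma}

\begin{proof}
The first unfolding has the block $X_{ab}$ in position $(a,b)$, and the second has it in position $(b,a)$. The Schur complements of $K$ have the blocks $X_{ab}-X_{a0}K^{-1}X_{0b}$ and $X_{ab}-X_{0b}K^{-1}X_{a0}$, respectively.
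\end{proof}

\subsection{From incidences to tensors}
Let $J$ and $J'$ be finite sets that label points and lines, and let $E\subseteq J\times J'$. The associated \emph{incidence set} is
\[
\cI:=\{(p,q)\in(\R^3)^J\times(\R^3)^{J'}:\langle p_i,q_j\rangle=0\text{ for all }(i,j)\in E\}.
\]

\begin{proposition}\label{prop:inc}
Let $(p^*,q^*)\in\cI$, where the $p_i^*$ span $\R^3$ and all $q_j^*$ are nonzero. For some $N=O((|J|+|J'|)^2)$ and some $\kappa$, there is a map $\Psi$ that parametrizes $\cM_N$ by $\cI\times\R^\kappa$ at $(p^*,q^*,0)$. Every value of $\Psi$ has an invertible slice $X_{00}$, has rank $N$ along $\{1,2\}$, and lies within $O(\max_{(i,j)\in E}|\langle p_i,q_j\rangle|)$ of a tensor of rank $N$ along $\{2,4\}$.
\end{proposition}

\begin{proof}
Left and right multiplications in an algebra commute exactly when the algebra is associative. We construct algebras whose associativity expresses the incidences.

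\emph{Step 1: a family of products.} Take the vertex set $\{o,c\}\sqcup J\sqcup J'$, and number its elements by distinct positive integers. Let $\R^N=\bigoplus_{u,v}W_{uv}$ be a sum of coordinate subspaces indexed by pairs of vertices. The nonzero summands are
\begin{gather*}
W_{vv}=\R e_v,\quad W_{io}=\R\alpha_i,\quad W_{ci}=\R\beta_i,\quad W_{jc}=\R\gamma_j,\\
W_{co}=\R^3,\quad W_{jo}=\R\delta_j,\quad W_{ji}=\R\varepsilon_{ji}\ \text{ for }(i,j)\notin E,
\end{gather*}
where $i\in J$ and $j\in J'$. Since $|J|\geq3$, we have $N\geq9$. Let $\Lambda_u^*$ and $\Sigma_v^*$ be the coordinate projectors onto $\bigoplus_wW_{uw}$ and $\bigoplus_wW_{wv}$.

For a bilinear product $\mu$ on $\R^N$, write $L_\mu(x)$ and $R_\mu(x)$ for left and right multiplication by $x$. Call $\mu$ \emph{graded} if
\[
L_\mu(e_u)=\Lambda_u^*,\quad R_\mu(e_v)=\Sigma_v^*,\quad W_{uv}W_{vw}\subseteq W_{uw},\quad W_{uv}W_{v'w}=0\ \ (v\neq v').
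\]
A graded product has the unit $e=\sum_ve_v$. It is freely specified by
\begin{equation}\label{eq:table}
\beta_i\alpha_i=p_i\in W_{co},\qquad \gamma_j\xi=\langle\xi,q_j\rangle\delta_j\ \ (\xi\in W_{co}),\qquad \gamma_j\beta_i=s_{ij}\varepsilon_{ji},\qquad \varepsilon_{ji}\alpha_i=t_{ij}\delta_j .
\end{equation}
The last two formulas apply when $(i,j)\notin E$. For $(i,j)\in E$ we have $\gamma_j\beta_i=0$.

Associativity is automatic for triples of basis vectors that contain some $e_v$ or whose vertex indices do not match. The only other triples are $(\gamma_j,\beta_i,\alpha_i)$. Hence $\mu$ is associative if and only if
\begin{equation}\label{eq:assoc}
(p,q)\in\cI\qquad\text{and}\qquad s_{ij}t_{ij}=\langle p_i,q_j\rangle\ \text{ for }(i,j)\notin E .
\end{equation}
Let $\mu^*$ be the associative product with data $p^*,q^*$ and $s_{ij}=1$.

\emph{Step 2: the parametrization.} Let $\bdiag(Y)$ be the block diagonal part of $Y$ with respect to the summands $W_{uv}$. The parameters are a graded product $\mu$, vectors $x_1,y_1\in\Span\{e_v\}$ and $x_2,y_2\in\R^N$, and $N\times N$ matrices $H,K$ with $\bdiag(H)=I$. Define a tensor $\Psi_0(\mu,x,y,H,K)$ by
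\begin{equation}\label{eq:Psi}
X_{ab}=A_aB_bK,\qquad A_a=HL_\mu(x_a)H^{-1},\qquad B_b=HR_\mu(y_b)H^{-1},
\end{equation}
with $x_0=y_0=e$. The base point is $\mu=\mu^*$, $H=K=I$, and
\[
x_1^*=y_1^*=\sum_vv\,e_v,\qquad x_2^*=y_2^*=\sum_i(\alpha_i+\beta_i)+\sum_j\gamma_j .
\]
Let $\cX^*$ be its image.

We construct an analytic left inverse. For any $\cX$ near $\cX^*$, compute $K,A_a,B_b$ by~\eqref{eq:AB}. Let $\Lambda_u$ and $\Sigma_v$ be the spectral projectors of $A_1$ and $B_1$ for the discs of radius $1/2$ about $u$ and $v$. They depend analytically on $\cX$, and they are real polynomials in $A_1$ and $B_1$, respectively. Put
\begin{equation}\label{eq:H}
\tilde H=\sum_{u,v}\Lambda_u\Sigma_v\Lambda_u^*\Sigma_v^*,\quad H=\tilde H\bdiag(\tilde H)^{-1},\quad \tilde A_a=H^{-1}A_aH,\quad\tilde B_b=H^{-1}B_bH .
\end{equation}
These matrices are well defined because $\tilde H=I$ at $\cX^*$.

Suppose that $\cX$ is a value of $\Psi_0$, with parameter $H_0$. Then $\tilde H=H_0\bdiag(H_0^{-1})$, so $H=H_0$. We recover $x_a=\tilde A_ae$ and $y_b=\tilde B_be$. By~\eqref{eq:table}, the blocks
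\[
W_{io}\to W_{co},\quad W_{co}\to W_{jo},\quad W_{ci}\to W_{ji}\quad\text{of }\tilde A_2,\qquad W_{ji}\to W_{jo}\quad\text{of }\tilde B_2
\]
are $p_i$, $q_j^\T$, $s_{ij}$ and $t_{ij}$, each multiplied by a coordinate of $x_2$ or $y_2$ that is close to one. This recovers $\mu$, whether or not it is associative.

\emph{Step 3: associative products give exactly $\cM_N$.} If $\mu$ is associative, then $A_aB_b=B_bA_a$ in~\eqref{eq:Psi}, and $\cX\in\cM_N$ by Lemma~\ref{lem:comm}.

Conversely, let $\cX\in\cM_N$ be close to $\cX^*$. By Lemma~\ref{lem:comm}, $X_{ab}=A_aB_bK$, and every $A_a$ commutes with every $B_b$. Thus $\Lambda_u$ commutes with $\Sigma_v$, and~\eqref{eq:H} gives $\Lambda_uH=H\Lambda_u^*$ and $\Sigma_vH=H\Sigma_v^*$. It follows that $\Lambda_u^*$ is a polynomial in $\tilde A_1$ and that $\Sigma_v^*$ is a polynomial in $\tilde B_1$.

The algebra $\mu^*$ is generated by $x_1^*$ and $x_2^*$. Indeed, the $e_v$ are polynomials in $x_1^*$, the elements $\alpha_i,\beta_i,\gamma_j$ have the form $e_ux_2^*e_v$, and their products span the remaining summands by the assumptions on $p^*$ and $q^*$. Hence there are noncommutative polynomials $w_1,\dots,w_N$ such that the vectors $w_k(\tilde A_1,\tilde A_2)e$ form a basis of $\R^N$ at $\cX^*$, and therefore also near $\cX^*$. The same holds for $\tilde B_1,\tilde B_2$ with other polynomials.

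Let $\mathfrak{C}$ be the algebra of matrices commuting with $\tilde B_1$ and $\tilde B_2$. The evaluation map $C\mapsto Ce$ from $\mathfrak{C}$ to $\R^N$ is injective, because $Cw(\tilde B_1,\tilde B_2)e=w(\tilde B_1,\tilde B_2)Ce$ for every polynomial $w$. It is surjective, because $w_k(\tilde A_1,\tilde A_2)\in\mathfrak{C}$. Let $L$ be its inverse, and define $\mu(x,y):=L(x)y$. This is the product of $\mathfrak{C}$ transported to $\R^N$, so it is associative with unit $e$. Since $L$ sends $w_k(\tilde A_1,\tilde A_2)e$ to $w_k(\tilde A_1,\tilde A_2)$, the product $\mu$ tends to $\mu^*$ as $\cX\to\cX^*$.

Every $C\in\mathfrak{C}$ equals $L_\mu(Ce)$. Every polynomial $B$ in $\tilde B_1,\tilde B_2$ equals $R_\mu(Be)$, because $Bx=BL(x)e=L(x)Be$. In particular, $\Lambda_u^*=L_\mu(e_u)$ and $\Sigma_v^*=R_\mu(e_v)$. The $e_v$ are thus orthogonal idempotents with $W_{uv}=e_u\R^Ne_v$, and associativity shows that $\mu$ is graded.

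Also, $\tilde A_a=L_\mu(x_a)$ and $\tilde B_b=R_\mu(y_b)$ for $x_a:=\tilde A_ae$ and $y_b:=\tilde B_be$. The matrices $\tilde A_1$ and $\tilde B_1$ commute with all $\Lambda_u^*$ and $\Sigma_v^*$, so they preserve each line $W_{vv}$. Hence $x_1,y_1\in\Span\{e_v\}$, and $\cX=\Psi_0(\mu,x,y,H,K)$.

\emph{Step 4: eliminating $t$.} Substitute $t_{ij}=\langle p_i,q_j\rangle/s_{ij}$ into $\Psi_0$, and collect the deviations of $s,x,y,H,K$ from their base values into a vector of $\R^\kappa$. By~\eqref{eq:assoc}, the resulting map $\Psi$ parametrizes $\cM_N$ by $\cI\times\R^\kappa$.

By Lemma~\ref{lem:comm}, the tensors with slices $A_aB_bK$ and $B_bA_aK$ have rank $N$ along $\{1,2\}$ and $\{2,4\}$, respectively. Their difference is linear in the associator of $\mu$. The only possibly nonzero coefficients of that associator are the numbers $\pm\langle p_i,q_j\rangle$ with $(i,j)\in E$.
\end{proof}

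\subsection{Universality}
Let $h_1,\dots,h_k\in\mathbb{Z}[z_1,\dots,z_m]$ be computed from the variables and the constant $1$ by a circuit of additions, negations and multiplications. Let $\ell$ be the total number of its inputs, gates and outputs. Let $Z\subseteq\R^m$ be the common zero set, and fix $z^*\in Z$. The next lemma is a local form of the construction behind~\cite{Mne88,Vak06}.

\begin{lemma}\label{lem:staudt}
There are an incidence set $\cI$ with $|J|+|J'|=O(\ell)$ and a map $(z,w)\mapsto(p,q)$ that parametrizes $\cI$ by $Z\times\R^{\kappa'}$ at $(z^*,0)$. The image of $(z^*,0)$ satisfies the assumptions of Proposition~\ref{prop:inc}, and $\langle p_i,q_j\rangle=O(\|h(z)\|)$ for $(i,j)\in E$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:staudt}.
\end{proof}

\begin{theorem}[Universality]\label{thm:univ}
For some $N=O(\ell^2)$ and some $\kappa$, there is a map $\Theta$ that parametrizes $\cM_N$ by $Z\times\R^\kappa$ at $(z^*,0)$. Both crossing unfoldings of $\cX^*:=\Theta(z^*,0)$ have rank exactly $N$, and
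\begin{equation}\label{eq:univ}
\Tan_{\cX^*}\cM_N=\D\Theta(z^*,0)\,(\Tan_{z^*}Z\times\R^\kappa).
\end{equation}
For all $(z,w)$ near $(z^*,0)$, the tensor $\Theta(z,w)$ has rank $N$ along $\{1,2\}$ and lies within $O(\|h(z)\|)$ of a tensor of rank $N$ along $\{2,4\}$.
\end{theorem}

\begin{proof}
Compose the maps of Lemma~\ref{lem:staudt} and Proposition~\ref{prop:inc}, and apply Lemma~\ref{lem:comm} and~\eqref{eq:transport}.
\end{proof}

\subsection{Discussion: what fails when unfoldings cross}
In tree formats, the tensors of a fixed rank form a manifold~\cite{UV13}, so singularities arise only from rank deficiency. Theorem~\ref{thm:univ} removes this property, along with the intersection rule and the bound~\eqref{eq:quasi}. Below, all rank bounds $r_S$ equal $N$.

\begin{corollary}\label{cor:fail}
The varieties $\cM_N$ have the following properties.
\begin{enumerate}
\item[(i)] Every real cone defined by homogeneous integer polynomials is, after taking a product with some $\R^\kappa$, linearly isomorphic to a tangent cone of some $\cM_N$.
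\item[(ii)] The tensors whose two crossing ranks equal $N$ need not form a manifold.
\item[(iii)] The inclusion $\Tan_\cX\cM_N\subseteq\bigcap_S\Tan_\cX\cM_S$ can be strict.
\item[(iv)] For each $\ell\geq1$ there are $N=O(\ell^2)$, constants $c,C>0$ and an analytic curve $\cA_t$ such that, for small $|t|$,
\[
\dist(\cA_t,\cM_N)\geq c|t|\qquad\text{and}\qquad\max_S\,\dist(\cA_t,\cM_S)\leq C|t|^{2^\ell}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $Z$ to be the cone and $z^*=0$. For (ii), take $h=z_1z_2$ and $z^*=0$; every point of $\cM_N$ near $\cX^*$ has both crossing ranks equal to $N$.

For (iv), compute $h(z)=z^{2^\ell}$ by repeated squaring, so that $Z=\{0\}\subseteq\R$, and put $\cA_t=\Theta(t,0)$. The upper bound is the last statement of Theorem~\ref{thm:univ}. The $z$-coordinate of the left inverse of $\Theta$ is locally Lipschitz, equals $t$ at $\cA_t$, and vanishes on $\cM_N$ near $\cX^*$. This gives the lower bound. The velocity of this curve at $t=0$ proves (iii).
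\end{proof}

\begin{corollary}\label{cor:cross}
The varieties $\cM_N$ encode (QF).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:univ} at the origin to the polynomials $h_i(t,z_2,\dots,z_n)=\varphi_i(t^2,z_2,\dots,z_n)$. Compute them monomial by monomial, building the coefficients from their binary expansions. All values of this circuit at the origin, and their first derivatives, have polynomial bit length. The maps~\eqref{eq:staudt} and~\eqref{eq:Psi} involve only bounded-degree products and inversions at the identity. Thus $\cX^*$ and $\D\Theta$ at the base point are computable in polynomial time.

Let $U=\D\Theta(\{0\}\times\R^\kappa)$, and let $\cV$ be the component of $\partial\Theta/\partial t$ orthogonal to $U$. It is nonzero because $\D\Theta$ is injective. If the instance is feasible, it has a solution $(1,\bar z)$. Then $Z$ contains the curve $(t,t^2\bar z)$, and $\cV$ is tangent by~\eqref{eq:univ}. Otherwise $Z=\{0\}$, and the tangent cone equals $U$.
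\end{proof}

\section{Tensor ring varieties}\label{sec:ring}
Network varieties are defined as closures, and their limit points are usually hard to control. We first find bond dimensions for which the closure has an explicit description. We then construct a point that lies on a second branch exactly when (QF) is feasible.

\subsection{An explicit family of ring varieties}
Let $n_2\geq2$, and let $X_1,\dots,X_{2D}\in\R^{n_1\times n_2}$ be the slices of $\cX\in\R^{n_1\times n_2\times2D}$. Let $\cM^{\mathrm{tr}}$ be the ring variety with bond dimensions $s:=2n_2-1$, $D$ and $2$. It is the closure of the set of tensors with
\begin{equation}\label{eq:ring}
X_k=\sum_{\alpha=1}^D\sum_{\beta=1}^2G_k(\alpha,\beta)A_\alpha B_\beta,\qquad A_\alpha\in\R^{n_1\times s},\ B_\beta\in\R^{s\times n_2},\ G_k\in\R^{D\times2}.
\end{equation}
For a subspace $U\subseteq\R^{n_2}$, put $\cX(U):=\Span\{X_kw:k\in[2D],\ w\in U\}$. A \emph{plane} is a two-dimensional subspace.

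\begin{lemma}\label{lem:ring}
$\cM^{\mathrm{tr}}=\{\cX:\dim\cX(U)\leq3D\text{ for some plane }U\subseteq\R^{n_2}\}$.
\end{lemma}

\begin{proof}
The right-hand side is closed, because the Grassmannian is compact. Both sides are invariant under changes of basis in mode three.

For a dense set of parameters in~\eqref{eq:ring}, the $G_k$ form a basis of $\R^{D\times2}$, and $[B_1\ B_2]\in\R^{s\times2n_2}$ has a kernel vector $(w_1,w_2)$ with $w_1,w_2$ independent. After a change of basis, the slices are $X_{\alpha\beta}=A_\alpha B_\beta$. The $4D$ vectors $X_{\alpha\beta}w_\gamma$ then satisfy the $D$ independent relations
\begin{equation}\label{eq:relations}
X_{\alpha1}w_1+X_{\alpha2}w_2=0\qquad(\alpha\in[D]).
\end{equation}
This proves the inclusion from left to right.

Conversely, let $U=\Span\{w_1,w_2\}$ be a plane with $\dim\cX(U)\leq3D$. Let $Y$ be the $n_1\times4D$ matrix with columns $X_kw_\beta$. There is a $4D\times D$ matrix $g$ of rank $D$ with $Yg=0$. Denote its entry in row $(k,\beta)$ and column $\alpha$ by $g_k(\alpha,\beta)$.

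Perturb $g$ slightly so that the $2D$ matrices $g_k$ form a basis of $\R^{D\times2}$, and replace $Y$ by $Y(I-gg^\dagger)$. Since $w_1,w_2$ are independent, this is realized by an arbitrarily small perturbation of $\cX$. The matrices $X_{\alpha\beta}:=\sum_kg_k(\alpha,\beta)X_k$ now satisfy~\eqref{eq:relations}. The block matrix $[X_{\alpha\beta}]$ therefore has rank at most $s$, and it factors as $[A_\alpha B_\beta]$. Inverting the change of basis gives~\eqref{eq:ring}.
\end{proof}

\subsection{A hidden branch}
\begin{theorem}\label{thm:ring}
Third-order tensor ring varieties encode (QF).
\end{theorem}

\begin{proof}
For $z\in\R^n$, define the linear map $M(z):y\mapsto(zy^\T-yz^\T,(z^\T F_iy)_i)$ on $\R^n$. For $z\neq0$, its rank is less than $n$ exactly when $z$ solves (QF).

Put $D=3n$ and $\R^{n_2}=\R^2\oplus\R\oplus\R^n$. Fix a rational linear surjection $\pi:\R^{2\times2}\to\R^3$ with kernel $\R I_2$. We read a vector $\xi\in\R^{2D}=\R^{6n}$ in three ways: as a list $\xi_1,\dots,\xi_D\in\R^2$, through its first $3n+1$ coordinates $\hat\xi$, and as a pair $(\xi',\xi'')\in\R^{5n}\oplus\R^n$. Define $\cX$ and $\cV$ by
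\begin{align*}
\Big(\sum_k\xi(k)X_k\Big)(w,\tau,z)&=\big((\pi(\xi_\alpha w^\T))_{\alpha\in[D]},\ \tau\hat\xi,\ z\xi'^\T,\ M(z)\xi'',\ 0\big),\\
\Big(\sum_k\xi(k)V_k\Big)(w,\tau,z)&=\big(0,\ 0,\ 0,\ 0,\ \langle\xi_1,w\rangle\big).
\end{align*}
The five blocks on the right make up $\R^{n_1}$. Let $e_*$ be the last coordinate vector, so that $e_*^\T X_k=0$ for all $k$.

Let $w_1,w_2$ be the standard basis of $U_0:=\R^2\oplus0\oplus0$, and index the slices by $k=(\alpha,\beta)$. Then $\dim\cX(U_0)=3D$ and~\eqref{eq:relations} holds. A rank factorization of $[X_{\alpha\beta}]$ thus gives an exact ring decomposition of $\cX$.

Consider a plane $U\subseteq0\oplus\R\oplus\R^n$. If $U$ does not contain the $\tau$-axis, the third block shows that $\dim\cX(U)\geq10n>3D$. Otherwise $U$ is spanned by that axis and some $z\neq0$, and
\[
\dim\cX(U)=(3n+1)+5n+\rank M(z).
\]
This is at most $3D=9n$ exactly when $z$ solves (QF).

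\emph{Feasible case.} Choose such a plane $U$ with $\dim\cX(U)\leq3D$. The slices of $\cV$ vanish on $U$. By Lemma~\ref{lem:ring}, the line $\cX+\R\cV$ lies in $\cM^{\mathrm{tr}}$.

\emph{Infeasible case.} We claim that $U_0$ is the only plane with $\dim\cX(U)\leq3D$. Any other plane $U$ projects onto a plane or a line in $\R\oplus\R^n$. In the first case, the preceding computation gives $\dim\cX(U)>3D$. In the second case, $U$ contains a nonzero $w\in U_0$. The map $\xi_\alpha\mapsto\pi(\xi_\alpha w^\T)$ is injective, so $\cX(\R w)$ is a $2D$-dimensional subspace of the first block. The projection of $\cX(U)$ onto the other blocks has dimension at least $\min\{3n+1,5n\}=D+1$. Hence $\dim\cX(U)>3D$ again.

Let $\cW=\lim(\cX^{(\nu)}-\cX)/t_\nu$ be a tangent vector, and choose planes $U_\nu$ for $\cX^{(\nu)}$ by Lemma~\ref{lem:ring}. By compactness and the claim, $U_\nu\to U_0$. Choose bases $w_\beta^{(\nu)}\to w_\beta$ of these planes. The matrices $Y^{(\nu)}$ with columns $X_k^{(\nu)}w_\beta^{(\nu)}$ have rank at most $3D$, and they converge to a matrix of rank $3D$. Their kernels therefore converge. In particular, there are vectors $g^{(\nu)}\in\ker Y^{(\nu)}$ that tend to the relation~\eqref{eq:relations} with $\alpha=1$. Since $e_*^\T X_k^{(\nu)}/t_\nu\to e_*^\T W_k$, we obtain
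\[
0=\lim_{\nu\to\infty}t_\nu^{-1}e_*^\T Y^{(\nu)}g^{(\nu)}=e_*^\T(W_{11}w_1+W_{12}w_2)=\langle\cV,\cW\rangle .\qedhere
\]
\end{proof}

\section{CP varieties}\label{sec:cp}
The same strategy applies to the CP format. Here a second branch corresponds to an additional rank-one matrix in the span of the slices. The following lemma hides the solutions of (QF) in the span of known rank-one matrices. Recall that the rank-one matrices form a manifold whose tangent space at $vv^\T$ is $T(v):=\{uv^\T+vw^\T\}$.

\begin{lemma}\label{lem:plant}
Given an instance of (QF), one can in polynomial time either decide it, or compute rational vectors $v_1,\dots,v_r$, a coordinate vector $e_*$ orthogonal to all of them, and a rational number $c\neq0$ with the following properties. The matrices $X_i=v_iv_i^\T$ are linearly independent, and their span $\mathfrak{E}$ satisfies:
\begin{enumerate}
\item[(a)] $\mathfrak{E}\cap T(v_i)=\R X_i$ for every $i$;
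\item[(b)] if the instance is infeasible, each rank-one matrix in $\mathfrak{E}$ is a multiple of some $X_i$;
\item[(c)] if it is feasible, $\mathfrak{E}$ contains a matrix $zz^\T=\sum_i\lambda_iX_i$ with $\lambda_1\neq0$ and $\lambda_2=c\lambda_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:plant}.
\end{proof}

\begin{theorem}\label{thm:cp}
Third-order CP varieties encode (QF).
\end{theorem}

\begin{proof}
If Lemma~\ref{lem:plant} decides the instance, take $r=1$ and $\cX=e_1\circ e_1\circ e_1$, with $\cV=\cX$ or $\cV=e_2\circ e_2\circ e_2$ as appropriate.

Otherwise, choose an invertible rational matrix $B$ with $Bv_1\perp Bv_2$. Define a basis of $\R^r$ by $u_1=(e_2-e_1)/c$ and $u_i=e_i$ for $i\geq2$. In the CP variety of rank $r$, take
\[
\cX=\sum_{i=1}^rv_i\circ Bv_i\circ u_i,\qquad \cV=e_*\circ Bv_2\circ e_1 .
\]

\emph{Feasible case.} Property (c) gives a second decomposition
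\[
\cX=\lambda_1^{-1}z\circ Bz\circ u_1+\sum_{i=2}^rv_i\circ Bv_i\circ\Big(u_i-\frac{\lambda_i}{\lambda_1}u_1\Big).
\]
The term with $i=2$ is $v_2\circ Bv_2\circ e_1$. Replacing its first factor by $v_2+te_*$ shows that $\cX+t\cV$ has rank at most $r$ for all $t$.

\emph{Infeasible case.} We claim that contracting any tangent vector with $e_*$ in mode one gives an element of $\Span\{Bv_i\circ u_i\}$. This span is orthogonal to $Bv_2\circ e_1$, so the claim suffices. By changing bases in modes two and three, we may prove it for the tensor $\cX$ whose slices are $X_1,\dots,X_r$.

Let $\cW=\lim(\cX^{(\nu)}-\cX)/t_\nu$, where each $\cX^{(\nu)}$ has rank at most $r$. For large $\nu$, the slices $X_k^{(\nu)}$ are independent, and their span $\mathfrak{E}_\nu$ converges to $\mathfrak{E}$. They lie in the span of $r$ rank-one matrices $Y_i^{(\nu)}$, which must therefore form a basis of $\mathfrak{E}_\nu$. Normalize these matrices and pass to a subsequence. By (b), after changing signs, each of them converges to some $X_j/\|X_j\|$.

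No two of them have the same limit. Otherwise their normalized difference would accumulate at a unit vector in $\mathfrak{E}\cap T(v_j)$ orthogonal to $X_j$, contrary to (a). After relabeling and rescaling, we thus have $Y_i^{(\nu)}\to X_i$ for all $i$.

Write $Y_i^{(\nu)}=\sum_kC_{ik}^{(\nu)}X_k^{(\nu)}$, so that $C^{(\nu)}\to I$. Since $e_*^\T X_k=0$,
\[
t_\nu^{-1}e_*^\T Y_i^{(\nu)}=\sum_kC_{ik}^{(\nu)}e_*^\T\,\frac{X_k^{(\nu)}-X_k}{t_\nu}\longrightarrow e_*^\T W_i .
\]
The left-hand side lies in the row space of $Y_i^{(\nu)}$, a line that converges to $\R v_i^\T$. Hence $e_*^\T W_i\in\R v_i^\T$, which is the claim.
\end{proof}

\section{A dichotomy for first-order methods}\label{sec:dich}
We now combine the preceding sections. A \emph{format} is a fixed family $\cF$ of unfoldings, a fixed graph $\Gamma$, or the CP format of a fixed order $d\geq3$. It is a \emph{tree format} if $\cF$ is cross-free or $\Gamma$ is a forest.

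\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a format, and consider the following tasks for a given point $\cX\in\cM$ and a given gradient $\nabla f(\cX)$:
\begin{enumerate}
\item[1)] decide whether $-\nabla f(\cX)\in\Tan_\cX\cM$;
\item[2)] decide whether $\cX$ is stationary;
\item[3)] return a tangent vector that is a descent direction whenever $\cX$ is not stationary.
\end{enumerate}
In a tree format, all three tasks can be solved in polynomial time. Every other format encodes (QF). In such a format, a polynomial-time algorithm for any one of the tasks would imply $\mathrm{P}=\mathrm{NP}=\exists\R$. This remains true for objectives $f(\cY)=\frac12\|\cY-\cA\|^2$ and, for networks and CP, when a decomposition of $\cX$ is given.
\end{theorem}

\begin{proof}
For tree formats, apply Theorem~\ref{thm:tree} and~\eqref{eq:matrix}. All the ranks and projectors involved are computable by Gaussian elimination.

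Suppose that $S,S'\in\cF$ cross. Choose one mode from each of $S\setminus S'$, $S\cap S'$, $[d]\setminus(S\cup S')$ and $S'\setminus S$, and give them the sizes $3,N,N,3$. Give all other modes size one, and set all rank bounds equal to $N$. The resulting variety is $\cM_N$, and Corollary~\ref{cor:cross} applies.

Suppose that $\Gamma$ has a cycle. Choose three vertices on it, and give all other modes size one. Use the three bond dimensions of Theorem~\ref{thm:ring} along the three arcs, and bond dimension one on all other edges. The cores inside the arcs are square matrices and can be absorbed into their neighbors. The resulting variety is $\cM^{\mathrm{tr}}$. For the CP format, use Theorem~\ref{thm:cp} with the extra modes of size one.

Finally, given $(\cX,\cV)$ from Definition~\ref{def:encode}, put $\cA=\cX+\cV$, so that $-\nabla f(\cX)=\cV$. If the instance is feasible, $\cV$ is a tangent descent direction. If it is infeasible, $\cV$ is not tangent and every tangent vector is orthogonal to the gradient. Each of the three tasks distinguishes these cases.
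\end{proof}

\begin{remark}
On these instances, $\chi(-\nabla f(\cX))/\|\nabla f(\cX)\|$ equals $1$ or $0$. Estimating this ratio with error below $1/2$ is therefore just as hard. Task~3) includes every approximate projection that satisfies an angle condition, however small the constant $\omega>0$ may be.
\end{remark}

\begin{remark}
Modes of size one are only a convenience in Theorem~\ref{thm:dichotomy}. Pad $\cX$ and $\cV$ with zeros to larger sizes. The larger variety contains the smaller one, and the coordinate projection maps it onto the smaller one. Hence both alternatives of Definition~\ref{def:encode} persist.
\end{remark}

\section{Conclusion and perspectives}\label{sec:concl}
We have located the boundary of the first-order theory developed for Tucker tensor varieties. The intersection rule for tangent cones holds for all sizes and ranks exactly when the unfoldings are cross-free, and a single crossing already produces every singularity defined over $\mathbb{Q}$. Unless $\mathrm{P}=\mathrm{NP}$, trees are also the only formats considered here in which stationarity can be tested in polynomial time. In the tensor ring and CP formats, the obstacle is a second branch of the variety through the given point. That branch can contain a straight line of steepest descent even though the given decomposition satisfies the first-order conditions in its factors.

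These are worst-case results in which the ranks grow with the input. They leave open the complexity for fixed ranks, and they do not exclude guarantees for generic objectives. It would also be interesting to know which singularities occur on tensor ring and CP varieties, for which we have proved hardness but not universality.

\appendix

\section{Proof of Lemma~\ref{lem:staudt}}\label{app:staudt}
\begin{proof}
Represent the affine point $(x,y)$ by $(x,y,1)$, and a line by its coefficient vector. We build a list of labeled points and lines. Each has a \emph{nominal vector} $p_i(z)$ or $q_j(z)$, which is polynomial in $z$ and never zero. Different labels may have equal vectors.

Start with the frame $p_1=(1,0,0)$, $p_2=(0,1,0)$, $p_3=(0,0,1)$, $p_4=(1,1,1)$. The input points $(z_1,0),\dots,(z_m,0)$ are declared incident to the horizontal axis. Every other object is the join of two earlier points, or the meet of two earlier lines, whose nominal vectors are independent for all $z$. We put these two incidences into $E$.

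Joins of frame points give the two axes, the diagonal and the line at infinity. Joining an affine point to $p_1$ or $p_2$ gives its horizontal or vertical line. By intersecting such lines with each other, with the axes and with the diagonal, we can pass between $(x,0)$, $(x,x)$ and $(0,x)$. We can also pass between $(x,y)$ and the pair $(x,0),(0,y)$. In particular, we obtain $(1,0)$, $(0,1)$, and the points at infinity of slopes $\pm1$. The gates are realized as follows.
\begin{itemize}
\item The line of slope $-1$ through $(x,y)$ meets the horizontal axis in $(x+y,0)$.
\item The line of slope $1$ through $(0,x)$ meets the horizontal axis in $(-x,0)$.
\item The line through $(0,0)$ and $(1,y)$ meets the vertical line through $(x,0)$ in $(x,xy)$.
\end{itemize}
All these joins and meets are nondegenerate for all $x,y$. The entries of the nominal vectors can be taken to be $0$, $\pm1$, or values of the circuit up to sign. Finally, declare each output point $(h_i(z),0)$ incident to the vertical axis. The list has $O(\ell)$ objects.

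For $g\in\mathrm{GL}_3(\R)$ near $I$ and scalars $\sigma_i,\tau_j$ near $1$, with $\sigma_4=1$, put
\begin{equation}\label{eq:staudt}
p_i=\sigma_i\,g\,p_i(z),\qquad q_j=\tau_j\,g^{-\T}q_j(z).
\end{equation}
For $(i,j)\in E$, the number $\langle p_i,q_j\rangle$ is zero or $\sigma_i\tau_j$ times a component of $h(z)$. This gives the stated estimate and shows that~\eqref{eq:staudt} lies in $\cI$ for $z\in Z$. The frame spans $\R^3$, and no line vector vanishes.

We construct a left inverse. Given $(p,q)$ near the base point, write $p_4=\sum_{i=1}^3a_ip_i$, and let $g$ have the columns $a_ip_i$. Apply $g^{-1}$ to the points and $g^\T$ to the lines. Read off each $z_i$ as the ratio of the first and third coordinates of its input point. Recover the scalars by orthogonal projection onto the nominal vectors at $z$. All these operations are analytic, and they invert~\eqref{eq:staudt}.

If $(p,q)\in\cI$, then after this normalization the frame, the horizontal axis and the input points are nonzero multiples of their nominal vectors. By induction the same holds for every later object, since it is orthogonal to two independent vectors in $\R^3$. The output incidences then give $h(z)=0$. Thus every point of $\cI$ near the base point has the form~\eqref{eq:staudt} with $z\in Z$.
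\end{proof}

\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}
\begin{proof}
Let $\mathfrak{E}_0$ be the space of symmetric matrices orthogonal to all $F_i$. Its rank-one elements are the matrices $\pm zz^\T$ with $z$ a solution. If all its elements have $(1,1)$-entry zero, the instance is infeasible. Otherwise, choose a rational basis $M_1,M_2,\dots$ in which only $M_1$ has a nonzero $(1,1)$-entry. If some $M_j$ has rank one, the instance is feasible. We may thus assume that all $M_j$ have rank at least two. We enlarge the space twice, padding the existing vectors and matrices with zeros.

\emph{Step 1: separating column spaces.} By rational congruence, write $M_j=\sum_{t=1}^\rho d_ta_ta_t^\T$ with independent $a_t$, nonzero $d_t$ and $\rho\geq2$. Add new coordinate vectors $a_1',\dots,a_\rho'$, used only for this $j$, and put
\[
M_j^\tau=\sum_td_t(\tau a_t+a_t')(\tau a_t+a_t')^\T\qquad(\tau=-1,0,1).
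\]
Let $\mathfrak{E}_1$ be the span of all these matrices. It contains $\mathfrak{E}_0$, since $M_j=\frac12(M_j^1+M_j^{-1})-M_j^0$.

Suppose that a linear combination has the coefficients $\kappa_\tau$ on $M_j^\tau$. Its row indexed by $a_t'$ is
\[
d_t\Big(\sum_\tau\tau\kappa_\tau\,a_t+\sum_\tau\kappa_\tau\,a_t'\Big)^\T .
\]
These $\rho\geq2$ rows are independent unless $(\kappa_{-1},\kappa_0,\kappa_1)$ is a multiple of $(1,-2,1)$. In that case, the three terms add up to the same multiple of $2M_j$. Hence the $M_j^\tau$ are linearly independent, and every rank-one matrix in $\mathfrak{E}_1$ lies in $\mathfrak{E}_0$.

The principal block of an element of $\mathfrak{E}_1$ on the coordinates $a_t'$ is a multiple of $\mathrm{diag}(d_t)$. A symmetric matrix with columns in $\Span\{\tau a_t+a_t'\}$ is determined by this block. Therefore
\begin{equation}\label{eq:separate}
Y\in\mathfrak{E}_1\ \text{ and }\ \Span(Y)\subseteq\Span(M_j^\tau)\quad\Longrightarrow\quad Y\in\R M_j^\tau,
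\end{equation}
where $\Span(Y)$ denotes the column space.

\emph{Step 2: splitting into rank-one matrices.} Let $W=\sum_{t=1}^\rho d_tb_tb_t^\T$ be one of the $M_j^\tau$, and add a coordinate vector $e_W$. Put $b=\sum_td_tb_t$, $\delta=\sum_td_t$ and $\theta=|\delta|+1$. The \emph{group} of $W$ consists of the $\rho+2$ vectors
\[
v_t=b_t+e_W\quad(t\in[\rho]),\qquad v_\pm=b+(\delta/2\pm\theta)e_W .
\]
With $c_t=d_t$ and $c_\pm=\mp1/(2\theta)$, expansion gives
\begin{equation}\label{eq:split}
W=\sum_lc_lv_lv_l^\T .
\end{equation}
The group spans the $(\rho+1)$-dimensional space $U_W=\Span(W)\oplus\R e_W$. Applying~\eqref{eq:split} to $e_W$ gives $\sum_lc_l\langle v_l,e_W\rangle v_l=0$. Up to scale this is the only linear relation within the group, and all its coefficients are nonzero. We conclude that any $\rho+1$ vectors of the group are independent. We also conclude that the $e_W$-row of $\sum_l\lambda_lv_lv_l^\T$ vanishes only if $(\lambda_l)$ is proportional to $(c_l)$.

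Let $v_1,\dots,v_r$ list the vectors of all groups, and add one more coordinate $e_*$. The last observation and the independence of the matrices $W$ show that the $X_i$ are independent. It also shows that an element of $\mathfrak{E}$ whose $e_W$-rows all vanish lies in $\mathfrak{E}_1$.

We claim that any $Y\in\mathfrak{E}$ with $\Span(Y)\subseteq U_W$ is a combination of the matrices of the group of $W$. Indeed, the rows $e_{W'}$ of $Y$ vanish for $W'\neq W$. Thus $Y$ is such a combination plus some $Y'\in\mathfrak{E}_1$. The columns of $Y'$ lie in $U_W\cap e_W^\perp=\Span(W)$, so $Y'\in\R W$ by~\eqref{eq:separate}. The claim follows from~\eqref{eq:split}.

\emph{Step 3: the three properties.} We use the following consequence of Sylvester's rank inequality. Suppose that $k+1$ vectors $u_l$ lie in a $k$-dimensional space and any $k$ of them are independent. If $m$ of the coefficients $\lambda_l$ are nonzero, then $\sum_l\lambda_lu_lu_l^\T$ has rank $m$ when $m\leq k$, and rank at least $k-1$ when $m=k+1$.

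For (a), let $v_i$ belong to the group of $W$, and let $Y\in\mathfrak{E}\cap T(v_i)$. Since $Y$ is symmetric, $Y=uv_i^\T+v_iu^\T$ for some $u$. The vector $Ye_W=\langle v_i,e_W\rangle u+\langle u,e_W\rangle v_i$ lies in $U_W$, so $u\in U_W$. By the claim, $Y=\sum_l\lambda_lv_lv_l^\T$ with $v_l$ in the group. Passing to the quotient $U_W/\R v_i$ gives $\sum_{l\neq i}\lambda_l\bar v_l\bar v_l^\T=0$. The rank observation with $k=\rho\geq2$ forces $\lambda_l=0$ for $l\neq i$.

For (b), let $Y=\pm vv^\T\in\mathfrak{E}$ be nonzero. If $v$ were orthogonal to every $e_W$, then $Y$ would lie in $\mathfrak{E}_1$ and hence in $\mathfrak{E}_0$, contradicting infeasibility. So $v$ is a multiple of $Ye_W\in U_W$ for some $W$. By the claim, $Y$ is a combination within that group. The rank observation with $k=\rho+1\geq3$ shows that only one coefficient is nonzero.

For (c), let $z$ be a solution. Since $z_1\neq0$, the coefficient of $M_1$ in $zz^\T$ is nonzero. The coefficients of $zz^\T$ on the group of $M_1^1$ are therefore a nonzero multiple of $(c_l)$. Label two vectors of this group $v_1$ and $v_2$, and set $c=c_2/c_1$.
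\end{proof}

\end{document}
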